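# Classifying the Label Complexity of Comparative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparative learner sees labels produced by a source class and must match the accuracy of a benchmark class. In model distillation these labels come from running a teacher, and the learner can choose the inputs on which to run it. We ask how many calls to the teacher are needed. We determine the dependence on the error $\epsilon$, up to constant factors, for every binary source class, partial or total, and every total binary benchmark class on a countable domain. A learnable pair has one of exactly five rates:
$$O(1),\qquad \Theta(\log\log(1/\epsilon)),\qquad \Theta(\log(1/\epsilon)),\qquad \Theta(1/\epsilon),\qquad \Theta(1/\epsilon^2).$$
We characterize each rate combinatorially. The doubly logarithmic rate occurs neither in realizable learning nor in agnostic learning with deterministic labels, yet it arises already when the teacher is a threshold and the benchmark consists of singletons. For learners that must output a benchmark hypothesis, no finite classification exists: every rate $\epsilon^{-\alpha}$ with $0<\alpha<1$ occurs, even among pairs that a general learner handles with constantly many labels.

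**Keywords:** active learning, label complexity, comparative learning

## 1. Introduction

An active learner has access to plenty of unlabeled data and pays only for the labels it requests. The value of this freedom depends on what is known about the labeling (Dasgupta, 2005). For realizable learning of a VC class, Hanneke and Yang (2015) showed that the *star number* decides the matter. Finite classes need a bounded number of labels, infinite classes of finite star number need $\Theta(\log(1/\epsilon))$, and all others need $\tilde\Theta(1/\epsilon)$. With no assumption on the labels, even active learners need $\Omega(1/\epsilon^2)$ (Kääriäinen, 2006).

*Comparative learning* (Hu and Peale, 2023) separates the assumption on the labels from the standard of success. The labels follow a *source class*, and the learner competes with a *benchmark class*. Hu and Peale proved that learning from random examples is possible exactly when the *mutual VC dimension* of the two classes is finite. Ashkezari and Urner (2025) developed the framework as a model of distillation, with the source as the class of teachers and the benchmark as the class of students. They separated benchmark-proper from general learners, and showed that an infinite *mutual VC-diameter* forces $\Omega(1/\epsilon^2)$ examples. This parameter extends the diameter that governs agnostic learning under deterministic labels (Ben-David and Urner, 2014; Ben-David et al., 2026).

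These works count randomly drawn labeled examples. In distillation, however, the data arrive unlabeled and the learner decides which points to send to the teacher. This raises a question that, to our knowledge, has not been studied: *how many calls to the teacher does it take to match the best student?*

The answer cannot be read off from the single-class theory. Suppose the teacher is a threshold and each student labels just one point positively. Compared with always predicting $0$, a student gains at most the weight of one point. The learner therefore does not have to locate the threshold precisely. It only has to find the order of magnitude of the positive mass and then inspect that scale. There are $\log(1/\epsilon)$ relevant scales, and bisecting them takes $\log\log(1/\epsilon)$ labels. We show that this is optimal, and that it is the only rate absent from the classical settings.

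**Overview and Summary of Contributions**

- In Section 3 we classify the label complexity of general comparative learning (Theorem 5). The following pairs realize the five rates; see Appendix B.

| Source | Benchmark | Labels |
|---|---|---|
| singletons | complements of singletons | $O(1)$ |
| thresholds | singletons | $\Theta(\log\log(1/\epsilon))$ |
| singletons or thresholds | thresholds | $\Theta(\log(1/\epsilon))$ |
| singletons | singletons | $\Theta(1/\epsilon)$ |
| all functions | the two constants | $\Theta(1/\epsilon^2)$ |

- The classification allows both classes to have infinite VC dimension. It shows that, for active learners, the mutual VC-diameter is the exact boundary of the quadratic rate.

- In Section 4 we show that benchmark-proper learners have a continuum of rates (Theorem 18).

Our parameters include two-class versions of the star number and of the eluder dimension (Russo and Van Roy, 2013; Li et al., 2022). We also use an idea from learning with abstention (Bousquet and Zhivotovskiy, 2021; Puchkin and Zhivotovskiy, 2021): when two nearly optimal hypotheses are far apart, a learner that beats random guessing on their disagreement region outperforms both. In our setting the source class supplies that advantage. The main technical work is to find such a region, or rule it out, with constantly many labels, and to do so without visiting every scale.

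## 2. Formal Setup

The domain $\mathcal X$ is countable and labels are binary. The source $\mathcal S\subseteq\{0,1,\star\}^{\mathcal X}$ is a nonempty partial class (Alon et al., 2021), where $\star$ means undefined. The benchmark $\mathcal B\subseteq\{0,1\}^{\mathcal X}$ is a nonempty total class. For a class $\mathcal H$ and a finite set $U$, let $\mathcal H_U\subseteq\{0,1\}^U$ consist of the restrictions of those members that are defined on all of $U$. The class *shatters* $U$ if $\mathcal H_U=\{0,1\}^U$.

For a distribution $P$ on $\mathcal X\times\{0,1\}$, write $\mathcal L_P(h)=\Pr_P[h(x)\ne y]$ and $\operatorname{opt}_P(\mathcal H)=\inf_{h\in\mathcal H}\mathcal L_P(h)$. If $\operatorname{opt}_P(\mathcal S)=0$, then labels are deterministic, and the labeling of each finite subset $U$ of the support belongs to $\mathcal S_U$.

### 2.1. The Active Comparative Learning Framework

**Definition 1 (Active Comparative Learner)** *An active learner reads finitely many points from an i.i.d. stream with law $P_{\mathcal X}$, adaptively requests labels of points it has read, and outputs a total classifier $f$. It may be randomized. The* label complexity $\mathrm q^{\rm gen}_{\mathcal S,\mathcal B}(\epsilon,\delta)$ *is the least $q$ for which some learner makes at most $q$ requests and achieves*
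$$\Pr\big[\mathcal L_P(f)\le\operatorname{opt}_P(\mathcal B)+\epsilon\big]\ge1-\delta$$
*whenever $\operatorname{opt}_P(\mathcal S)=0$. Requiring $f\in\mathcal B$ defines $\mathrm q^{\rm prop}_{\mathcal S,\mathcal B}(\epsilon,\delta)$.*

As is usual in minimax active learning, unlabeled points are free.

All parameters below are suprema and may be infinite. The mutual VC dimension $\mathrm{vc}(\mathcal S,\mathcal B)$ is the largest size of a set shattered by both classes. The mutual VC-diameter $\mathrm{vcdiam}(\mathcal S,\mathcal B)$ is the largest size of a set that $\mathcal S$ shatters and on which two members of $\mathcal B$ disagree everywhere. Clearly $\mathrm{vc}\le\mathrm{vcdiam}$.

Passive learning gives a baseline.

**Theorem 2 (Hu and Peale, 2023; Zou, 2026)** *A pair $(\mathcal S,\mathcal B)$ can be comparatively learned from $O\big((\mathrm{vc}(\mathcal S,\mathcal B)+\log(2/\delta))/\epsilon^2\big)$ random labeled examples.*

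Hu and Peale reduce the task to agnostic learning of a partial class of VC dimension $\mathrm{vc}(\mathcal S,\mathcal B)$, and obtain this bound up to logarithmic factors. Zou's optimal agnostic learner for partial classes removes those factors. We use Theorem 2 only for the quadratic upper bound.

## 3. General Active Comparative Learning

The first obstruction to fast learning is a sequence of points at which both classes can depart from a common labeling.

**Definition 3 (Mutual Eluder Sequences and Stars)** *A* mutual eluder sequence *of length $m$ consists of distinct points $x_1,\dots,x_m$, forming a set $U$, labels $y_1,\dots,y_m$, and hypotheses $s_i\in\mathcal S_U$, $b_i\in\mathcal B_U$ such that, for every $i$,*
$$s_i(x_i)=b_i(x_i)\ne y_i,\qquad s_i(x_j)=b_i(x_j)=y_j\quad\text{for all }j<i.$$
*It is a* one-sided star *if also $s_i(x_j)=y_j$ for all $j>i$. It is a* two-sided star *if $s_i(x_j)=b_i(x_j)=y_j$ for all $j>i$. The largest lengths of these three structures are denoted by $\mathfrak e$, $\mathfrak s_1$ and $\mathfrak s_2$, respectively.*

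These stars differ from the mutual stars of Ashkezari and Urner (2025), which involve only one source hypothesis.

**Definition 4 (Overlap Number)** *The* overlap number *of the pair is $\mathfrak o=\sup_U|\mathcal S_U\cap\mathcal B_U|$, where $U$ ranges over finite subsets of $\mathcal X$.*

**Observation 1** *We have $\mathfrak s_2\le\mathfrak s_1\le\mathfrak e$. If $\mathfrak e$ is finite, then $\mathfrak o<2^{\mathfrak e+1}$.*

**Proof** The first claim is immediate. Given at least $2^m$ common labelings, choose a point $x_1$ on which they do not all agree. Let $y_1$ be a majority label there, and let $s_1=b_1$ be a labeling taking the other value. Recursing on the labelings with value $y_1$ gives an eluder sequence of length $m$. ∎

**Theorem 5** *Fix $\delta\in(0,1/4]$. If $\mathrm{vc}(\mathcal S,\mathcal B)=\infty$, then $\mathrm q^{\rm gen}_{\mathcal S,\mathcal B}(\epsilon,\delta)=\infty$ for all $\epsilon<1/2$. Otherwise exactly one row of the following table applies, as $\epsilon\to0$.*

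| $\mathrm{vcdiam}(\mathcal S,\mathcal B)$ | Further conditions | $\mathrm q^{\rm gen}_{\mathcal S,\mathcal B}(\epsilon,\delta)$ |
|---|---|---|
| finite | $\mathfrak e<\infty$ | $O(1)$ |
| finite | $\mathfrak e=\infty$ and $\max\{\mathfrak s_1,\mathfrak o\}<\infty$ | $\Theta(\log\log(1/\epsilon))$ |
| finite | $\max\{\mathfrak s_1,\mathfrak o\}=\infty$ and $\mathfrak s_2<\infty$ | $\Theta(\log(1/\epsilon))$ |
| finite | $\mathfrak s_2=\infty$ | $\Theta(1/\epsilon)$ |
| infinite | none | $\Theta(1/\epsilon^2)$ |

*The upper bounds in the first three rows do not depend on $\delta$.*

Observation 1 shows that the rows are exclusive and exhaustive. Lemmas 7 and 8 give the lower bounds. The upper bounds follow from Theorem 2 and from Lemmas 11, 14 and 17, through the reduction in Lemma 9.

**Corollary 6** *The doubly logarithmic rate does not occur when $\mathcal S=\mathcal B$ or when $\mathcal S=\{0,1\}^{\mathcal X}$.*

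**Proof** In the first case, $\mathfrak o<\infty$ forces the class to be finite, so $\mathfrak e<\infty$. In the second case, $\mathfrak s_1=\mathfrak e$. ∎

### 3.1. Lower bounds

**Lemma 7** *For $\delta\le1/4$, the label complexity is $\Omega(\log\log(1/\epsilon))$ if $\mathfrak e=\infty$. It is $\Omega(\log(1/\epsilon))$ if $\mathfrak s_1=\infty$ or $\mathfrak o=\infty$, and $\Omega(1/\epsilon)$ if $\mathfrak s_2=\infty$.*

**Proof** In each case we give one marginal and $m$ targets such that no output is successful for two targets. By averaging, we can fix the unlabeled stream and the learner's randomness so that it succeeds on at least $3m/4$ targets. The learner is then a binary decision tree of depth $q$, so $2^q\ge3m/4$.

If the targets are the sources of a one-sided star, all but at most $q$ of them follow the path on which every answer is $y_j$. In that case $q+1\ge3m/4$.

*Eluder sequences and one-sided stars.* Take length $m=\lfloor\log_4(1/(2\epsilon))\rfloor$. Give $x_i$ weight $4^{-i}$ for $i\ge2$, and give $x_1$ the remainder. Against target $s_i$, the hypothesis $b_i$ has loss below $4^{-i}/3$. A successful output therefore has loss below $4^{-i}$ and agrees with $s_i$ on $x_1,\dots,x_i$. Its first departure from $y_1,\dots,y_m$ determines $i$. This proves the claims for $\mathfrak e$ and $\mathfrak s_1$.

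*Overlap.* Take $m=\lceil1/\epsilon\rceil$ common labelings. Some set of at most $m-1$ points distinguishes them, as one sees by adding one separating point at a time. Under the uniform marginal on this set, the benchmark has loss zero and every point weighs more than $\epsilon$. A successful output must equal the target on this set.

*Two-sided stars.* Use the uniform marginal on a star of length $m=\lceil1/\epsilon\rceil-1$. Again a successful output must equal the target. ∎

The next proof adapts the coin-flipping arguments of Kääriäinen (2006) and Ben-David and Urner (2014).

**Lemma 8** *Let $\delta\le1/4$. If $\mathrm{vcdiam}(\mathcal S,\mathcal B)=\infty$, the label complexity is $\Omega(1/\epsilon^2)$. If $\mathrm{vc}(\mathcal S,\mathcal B)=\infty$, it is infinite for every $\epsilon<1/2$.*

**Proof** Fix $\epsilon<1/16$ and a learner making $q$ requests. Use the uniform marginal on $N$ points that $\mathcal S$ shatters and on which $b_0,b_1\in\mathcal B$ disagree everywhere. Choose $\sigma\in\{0,1\}$ uniformly. Let each label independently agree with $b_\sigma$ with probability $1/2+4\epsilon$.

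Let $a$ be the fraction of points on which the output agrees with $b_\sigma$. Conditional on $\sigma$ and the learner's transcript, the unrequested labels remain independent. By Hoeffding's inequality, with probability $1-o(1)$ as $N\to\infty$, the output has loss $1/2+4\epsilon-8\epsilon a+o(1)$ and $b_\sigma$ has loss $1/2-4\epsilon+o(1)$. Success then implies $a>1/2$.

For large $N$, the learner thus identifies $\sigma$ with probability at least $2/3$ from $q$ flips of a coin with bias $\pm4\epsilon$. This requires $q=\Omega(1/\epsilon^2)$ (Anthony and Bartlett, 1999, Lemma 5.1).

For the second claim, put uniformly random labels on $N$ mutually shattered points. The benchmark has loss zero, while the learner's loss tends to $1/2$ in probability. ∎

### 3.2. Finite pools and the linear rate

A *pool* is a finite set $X$ with known positive weights $w$ summing to one, and an unknown target $s\in\mathcal S_X$. The learner may query $s$ at any point of $X$. For labelings $f,g$, write
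$$\Delta(f,g)=\{x:f(x)\ne g(x)\},\qquad d(f,g)=w(\Delta(f,g)).$$
For each $t\in\mathcal S_X$, fix a nearest benchmark hypothesis $b_t\in\mathcal B_X$, and put $b^*=b_s$. The *excess* of $f$ is $d(f,s)-d(b^*,s)$. We call $f$ *winning* if its excess is at most zero.

**Lemma 9** *Suppose that on every pool, $q$ queries suffice to obtain excess at most $\epsilon/2$ with probability $1-\delta/2$. Then $\mathrm q^{\rm gen}_{\mathcal S,\mathcal B}(\epsilon,\delta)\le q$. The same holds for benchmark-proper learners.*

**Proof** Enumerate $\mathcal X$, and let $M$ be the largest index among $\lceil(8/\epsilon)\ln(4/\delta)\rceil$ unlabeled draws. With probability at least $1-\delta/4$, the points beyond $M$ have total mass at most $\epsilon/8$.

Draw a second sample, large enough to estimate each of the first $M$ masses within $\epsilon/(8M)$, simultaneously with probability $1-\delta/4$. Its empirical distribution $w$ is then within total variation distance $\epsilon/4$ of $P_{\mathcal X}$. Run the pool learner with weights $w$, and extend its output to $\mathcal X$, within $\mathcal B$ in the proper case. Replacing $w$ by $P_{\mathcal X}$ changes every loss by at most $\epsilon/4$. ∎

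For the rest of this section we work on a pool and put $k=\mathrm{vcdiam}(\mathcal S,\mathcal B)<\infty$. At points where all benchmark hypotheses agree, we predict their common label at no excess cost. After removing those points and renormalizing, we may assume that *every point is disputed*: it receives both labels from $\mathcal B_X$.

We use two elementary inequalities. First, for $t\in\mathcal S_X$ and $c\in\mathcal B_X$, optimality of $b_t$ gives
$$w\big(\Delta(t,c)\cap\Delta(b_t,c)\big)\ge d(b_t,c)/2.\tag{1}$$
Second, to *patch $c$ with $g$ on $F$* means to form the labeling $f$ equal to $g$ on $F$ and to $c$ elsewhere. The triangle inequality gives
$$d(f,s)\le d(c,s)-w\big(F\cap\Delta(c,g)\big)+2w\big(F\cap\Delta(g,s)\big).\tag{2}$$

The following lemma turns an estimate of the target into either a winning labeling or an estimate of $b^*$.

**Lemma 10** *Suppose we are given $\gamma>0$, a set $\mathcal C\subseteq\mathcal B_X$ containing $b^*$, and a labeling $g$ such that $w(\Delta(g,s)\cap\Delta(b,b'))\le\gamma$ for all $b,b'\in\mathcal C$. Without further queries, we can either declare a winning labeling or find $c'\in\mathcal C$ with*
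$$d(c',b^*)\le10\gamma,\qquad w\big(\Delta(c',s)\cap\Delta(c',b)\big)\le5\gamma\quad\text{for all }b\in\mathcal C.$$

**Proof** Let $c'$ minimize $d(\cdot,g)$ over $\mathcal C$. Comparing losses on $\Delta(c',b^*)$ shows that $c'$ has excess at most $2\gamma$.

Suppose some $F=\Delta(c',b)$ with $b\in\mathcal C$ satisfies $w(F\cap\Delta(c',g))\ge4\gamma$. By (2), patching $c'$ with $g$ on $F$ is winning. Otherwise $w(F\cap\Delta(c',s))\le5\gamma$ for every such $F$. Taking $b=b^*$ and using (1) gives $d(c',b^*)\le10\gamma$. ∎

**Lemma 11** *On every pool, $O((k+\log(2/\delta))/\epsilon)$ queries suffice to obtain excess at most $\epsilon$ with probability $1-\delta$.*

**Proof** For $r=1,1/2,1/4,\dots$ we maintain $c\in\mathcal B_X$ with $d(c,b^*)\le r$. We output $c$ once $r\le\epsilon$.

At radius $r>\epsilon$, set $\delta_r=\delta\epsilon/(2r)$ and query $\lceil C(k+\log(2/\delta_r))/r\rceil$ independent draws from $w$, where $C$ is a large absolute constant. Call $b$ *covered* if $d(b,c)\le r$ and any two sources agreeing on these draws differ on weight at most $r/40$ within $\Delta(b,c)$. The learner knows $w$, so it can compute the set $\mathcal C$ of covered hypotheses.

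We claim that $b^*$ is covered with probability at least $1-\delta_r$. This is trivial if $d(b^*,c)\le r/40$. Otherwise a Chernoff bound puts at least $C(k+\log(2/\delta_r))/80$ draws in $\Delta(b^*,c)$, except with probability $\delta_r/2$. On this set the source has VC dimension at most $k$. By Fact A.1 in Appendix A, those draws form a $1/40$-net for the normalized weight, except with probability $\delta_r/2$. This proves the claim.

Let $g$ be any source consistent with the answers. Since $\Delta(b,b')\subseteq\Delta(b,c)\cup\Delta(b',c)$, Lemma 10 applies with $\gamma=r/20$. It either wins or halves the radius. Finally, summing over the dyadic radii $r>\epsilon$ gives
$$\sum_r\delta_r\le\delta,\qquad \sum_r\frac{k+\log(2/\delta_r)}r=O\!\left(\frac{k+\log(2/\delta)}\epsilon\right).\qquad∎$$

### 3.3. The logarithmic and constant rates

From now on all pool procedures are deterministic. Implicit constants depend on $k$ and on the parameters assumed finite, but never on the pool, the radius or $\epsilon$.

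**Lemma 12** *If $\mathfrak s_2<\infty$, then $\mathrm{vc}(\mathcal S_X)\le k\mathfrak s_2$.*

**Proof** Let $U\subseteq X$ be shattered, and fix $c\in\mathcal B_X$. Since every point is disputed, the sets $\Delta(b,c)$ cover $U$. In a minimal subcover $\Delta(b_1,c),\dots,\Delta(b_m,c)$, each set contains a point $x_i\in U$ lying in no other. These points, the labels $c(x_i)$, and sources supplied by shattering form a two-sided star. Thus $m\le\mathfrak s_2$. Each set in the subcover contains at most $k$ points of $U$. ∎

Consequently, the target can be learned to constant relative accuracy on any region with constantly many queries. The next lemma selects a suitable region.

**Lemma 13** *Suppose $\mathfrak s_2<\infty$, and fix $\eta\in(0,1)$. Given $c\in\mathcal B_X$ and $r>0$ with $d(c,b^*)\le r$, a procedure using $O_\eta(1)$ queries either declares a winning labeling or returns $c'\in\mathcal B_X$ such that*
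$$d(c',b^*)\le\eta r,\qquad w\big(\Delta(c',s)\cap\Delta(c',b)\big)\le\eta r\quad\text{whenever }b\in\mathcal B_X,\ d(b,c)\le r.$$

The proof, in Appendix C, constructs one region of weight $O(r)$ that works for all targets. Either $c$ makes enough mistakes there for a patch to win, or its mistakes elsewhere barely affect comparisons with nearby benchmark hypotheses.

**Lemma 14** *If $\mathfrak s_2<\infty$, then $O(\log(1/\epsilon))$ queries give excess at most $\epsilon$. If $\mathfrak e<\infty$, then $O(1)$ queries give a winning labeling.*

**Proof** For the first claim, iterate Lemma 13 with $\eta=1/2$, starting from $r=1$.

For the second, put $m=\mathfrak e+2$ and $\eta=1/(8m)$. Before round $i$, let $\mathcal T_i$ be the set of sources consistent with all answers so far. Let $r_i$ be the $d$-diameter of $\{b_t:t\in\mathcal T_i\}$, and let $c$ be any member of this set. If $r_i=0$, output $c=b^*$. Otherwise apply Lemma 13 to $c$ and $r_i$. Stop if it wins, and call its result $c_i$ if it does not.

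Suppose $m$ rounds pass without stopping. For each $i$, choose $t_i\in\mathcal T_i$ so that $b_i=b_{t_i}$ satisfies $d(b_i,c_i)\ge r_i/2$. By (1), the set
$$E_i=\Delta(t_i,c_i)\cap\Delta(b_i,c_i)$$
has weight at least $r_i/4$.

For $j>i$, the target $t_j$ would have produced the same answers in round $i$. The guarantee of Lemma 13 therefore applies to it:
$$d(b_j,c_i)\le\eta r_i,\qquad w\big(E_i\cap\Delta(t_j,c_i)\big)\le\eta r_i.$$
Since $2(m-1)\eta<1/4$, there is a point $x_i\in E_i$ at which every later $t_j$ and $b_j$ takes the value $y_i=c_i(x_i)$.

For $i<j<m$, the functions $t_j$ and $t_m$ agree at $x_i$ and disagree at $x_j$, so $x_i\ne x_j$. Hence $x_1,\dots,x_{m-1}$ form an eluder sequence of length $\mathfrak e+1$, a contradiction. ∎

### 3.4. The doubly logarithmic rate

To bisect over scales, we must examine a fine scale without having passed through the coarser ones. This takes a way to verify a proposed approximation of $b^*$, and a short list of proposals. For a nonempty set $F$, write $\nu_F(A)=w(A\cap F)/w(F)$.

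**Lemma 15 (Verification)** *If $\mathfrak s_1<\infty$, there is a constant $\kappa>0$ with the following property. For every $c\in\mathcal B_X$ and $\rho>0$, there is a family $\mathcal F$ of $O(1)$ sets, each of weight greater than $\rho$, such that every $t\in\mathcal S_X$ with $d(b_t,c)>\rho$ satisfies $\nu_F(\Delta(t,c))\ge\kappa$ for some $F\in\mathcal F$.*

**Lemma 16 (Short Lists)** *If $\mathfrak s_2,\mathfrak o<\infty$, there is a constant $\kappa>0$ with the following property. For every $\rho>0$, there is a list $\mathcal L_\rho\subseteq\mathcal B_X$ of size $O(1)$ such that the following holds for each $c\in\mathcal B_X$ farther than $2\rho$ from all its members. There is a family $\mathcal F$ of $O(1)$ sets, each of weight greater than $\rho$, such that every $t\in\mathcal S_X$ satisfies $\nu_F(\Delta(t,c))\ge\kappa$ for some $F\in\mathcal F$.*

Thus a benchmark hypothesis far from the list can be improved by patching, whatever the target is. The lists and families are computed without labels. Both lemmas are proved in Appendix C by minimax arguments: if no suitable family existed, random sampling would produce a long one-sided star or too many common labelings.

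**Lemma 17** *If $\mathfrak s_1,\mathfrak o<\infty$, then $O(\log\log(1/\epsilon))$ queries give excess at most $\epsilon$.*

**Proof** Take $\kappa\le1$ small enough for both lemmas, and put $K=8/\kappa$. To *inspect* a family $\mathcal F$, query a $(\kappa/16)$-net for each $\nu_F$ and choose a consistent source $g$. Then
$$\nu_F(\Delta(g,s))\le\kappa/16\qquad\text{for all }F\in\mathcal F.\tag{3}$$
By Lemma 12 and Fact A.1, inspecting $O(1)$ sets costs $O(1)$ queries.

*Testing a scale $\rho$.* For each $c\in\mathcal L_\rho$, inspect the family given by Lemma 15 for $c$ and radius $K\rho$. Accept $c$ if $\nu_F(\Delta(g,c))<3\kappa/4$ for every set $F$ in that family. By (3):

- If $c$ is accepted, then $d(c,b^*)\le K\rho$.
- If $c$ is rejected, we know a set $F$ with $w(F)>K\rho$ and $\nu_F(\Delta(s,c))\ge\kappa/2$.

The test *succeeds* if it accepts some member of the list. It uses $O(1)$ queries.

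*Bisection.* Put $J=\lceil\log_2(1/\epsilon)\rceil$ and $\rho_j=2^{-j}/K$ for $0\le j\le J$. Success at index $j$ gives a hypothesis within $2^{-j}$ of $b^*$. Count index $0$ as a success, using any hypothesis. If index $J$ succeeds, output the accepted hypothesis.

Otherwise, bisect while maintaining a successful left endpoint and an unsuccessful right endpoint. This does not require the outcomes to be monotone. After $O(\log J)$ tests, we have a success at $j-1$ and a failure at $j$. Set $\rho=\rho_j$.

*Finishing.* The success gives a hypothesis within $2K\rho$ of $b^*$. Apply Lemma 13 with $r=2K\rho$ and $\eta=\kappa/(32K)$. Either we win, or we obtain $c'$ with
$$d(c',b^*)\le\kappa\rho/16.\tag{4}$$

We can now name $O(1)$ sets of weight greater than $\rho$, one of which satisfies $\nu_F(\Delta(s,c'))\ge\kappa/4$. If $c'$ is farther than $2\rho$ from all of $\mathcal L_\rho$, Lemma 16 supplies them. Otherwise some $c\in\mathcal L_\rho$ is within $2\rho$ of $c'$. That $c$ was rejected, and its rejecting set satisfies
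$$\nu_F(\Delta(s,c'))\ge\frac\kappa2-\frac{2\rho}{K\rho}=\frac\kappa4.$$

Inspect these sets, and choose $F$ maximizing $\nu_F(\Delta(g,c'))$. By (3), the maximum is at least $3\kappa/16$. By (2) and (3), patching $c'$ with $g$ on $F$ reduces the loss by at least $\kappa w(F)/16>\kappa\rho/16$. By (4), the result is winning. ∎

This completes the proof of Theorem 5.

## 4. Proper Active Comparative Learning

Patching generally leaves the benchmark class. We now show that a finite classification is impossible without this freedom.

**Theorem 18** *For every $\alpha\in(0,1)$, there are a partial source $\mathcal S$ and a total benchmark $\mathcal B$ such that, for every $\delta\in(0,1/4]$,*
$$\mathrm q^{\rm gen}_{\mathcal S,\mathcal B}(\epsilon,\delta)=O(1),\qquad \mathrm q^{\rm prop}_{\mathcal S,\mathcal B}(\epsilon,\delta)=\Theta(\epsilon^{-\alpha}).$$

**Proof** The domain consists of disjoint blocks $Z_n\sqcup U_n$ for $n\ge2$, where $|Z_n|=n$ and $|U_n|=K_n=\lceil n^{(1-\alpha)/\alpha}\rceil+1$.

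A source hypothesis is defined on exactly one block. It is zero on $U_n$ and labels at most one point of $Z_n$ with $1$. A benchmark hypothesis selects one block and equals $1$ outside it. Inside it, the hypothesis is either the indicator $1_{Z_n}$ or a singleton $1_u$ with $u\in U_n$.

Every realizable distribution lives on one block. There, hypotheses that selected another block are never better than $1_{Z_n}$.

*General learners.* We have $\mathrm{vcdiam}\le\mathrm{vc}(\mathcal S)=1$. An eluder sequence lies in one block, and all its points except possibly the last lie in $Z_n$. Its benchmark hypotheses are pairwise distinct on these points. Since $\mathcal B$ has only two restrictions to $Z_n$, we get $\mathfrak e\le2$. Theorem 5 applies.

*Proper upper bound.* Consider a pool in block $n$, giving weight zero to absent points. Let $u$ be a lightest point of $U_n$, so $w(u)\le1/K_n$. Let $z$ be the weight of the positive point, or zero if there is none, and put $\tau=(w(Z_n)-w(u))/2$. One of $1_u$ and $1_{Z_n}$ is optimal, and
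$$d(1_u,s)-d(1_{Z_n},s)=2(z-\tau).\tag{5}$$

If $\tau\le0$, output $1_{Z_n}$. Otherwise query every point of $Z_n$ heavier than $\tau+\epsilon/2$. Output $1_{Z_n}$ if one of them is positive, and $1_u$ otherwise. By (5), the excess is at most $\epsilon$. The number of queries is at most
$$\min\left\{n,\frac{2\tau+w(u)}{\tau+\epsilon/2}\right\}\le\min\left\{n,\ 2+\frac2{K_n\epsilon}\right\}=O(\epsilon^{-\alpha}).$$
The last bound holds because $n>\epsilon^{-\alpha}$ implies $K_n\ge\epsilon^{\alpha-1}$. Now apply Lemma 9.

*Proper lower bound.* For small $\epsilon$, take $n=\lfloor(8\epsilon)^{-\alpha}\rfloor$. Give each point of $Z_n$ weight $2\epsilon$ and each point of $U_n$ weight $2\epsilon(n-1)$. The total is at most $8\epsilon n^{1/\alpha}\le1$. Add the remainder to one point of $U_n$.

Then $\tau=\epsilon$. By (5), a successful output must be a singleton when the target is identically zero, and cannot be a singleton when there is a positive point. The probability of outputting a singleton must therefore differ by at least $1/2$ between the zero target and a target with a uniformly random positive point. With $q$ queries it differs by at most $q/n$. Hence $q\ge n/2$. ∎

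## 5. Conclusion

Matching the best student takes a number of teacher calls with one of five growth rates, and Theorem 5 says which one from combinatorial properties of the pair. The doubly logarithmic rate depends on the two classes being different, and the finiteness of the list depends on allowing improper outputs.

Our upper bounds use totality of the benchmark, through (1) and the triangle inequality. We do not know whether partial or multiclass benchmarks admit further rates. It would also be useful to optimize the dependence on the combinatorial parameters, and to bound the number of unlabeled examples independently of the distribution.

## References

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

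S. Ashkezari and R. Urner. Refining the sample complexity of comparative learning. *ALT*, 2025.

S. Ben-David, S. Hanneke, F. Mansouri, and A. Shaeiri. Near-optimal sample complexity of deterministic agnostic PAC learning. arXiv:2611.13210, 2026.

S. Ben-David and R. Urner. The sample complexity of agnostic learning under deterministic labels. *COLT*, 2014.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

S. Dasgupta. Coarse sample complexity bounds for active learning. *NeurIPS*, 2005.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

L. Hu and C. Peale. Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*, 2023.

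M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.

G. Li, P. Kamath, D. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. *COLT*, 2021.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

## Appendix A. Background

Let $D\ge1$, and let $\nu$ be a probability measure on a finite set. A set $Q$ is an *$\eta$-net* for a class of labelings if any two members agreeing on $Q$ differ on $\nu$-mass at most $\eta$.

**Fact A.1 (Blumer et al., 1989).** For a class of VC dimension at most $D$, an i.i.d. sample of size $O((D\log(2/\eta)+\log(1/\delta))/\eta)$ is an $\eta$-net with probability at least $1-\delta$. This is the usual net theorem applied to symmetric differences, which have VC dimension $O(D)$.

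**Fact A.2 (see Devroye and Lugosi, 2001, Chapters 3–4).** If a set system $\mathcal A$ has VC dimension at most $D$, the empirical measure of $n$ independent draws satisfies $\mathbb E\sup_{A\in\mathcal A}|\hat\nu_n(A)-\nu(A)|=O(\sqrt{D/n})$.

**Fact A.3 (Minimax theorem).** In a finite matrix game, suppose every distribution on rows admits a distribution on columns with expected payoff at least $v$. Then one distribution on columns achieves at least $v$ against every row.

We need the following consequence of Fact A.2.

**Lemma 19** *Suppose $\mathrm{vc}(\mathcal S_X)\le D$. Fix a labeling $c$, a number $\kappa\in(0,1)$, and a distribution $\lambda$ on finitely many measures on $X$, each of total mass at most one. One can select $O(D/\kappa^2)$ of these measures so that every $t\in\mathcal S_X$ with $\mathbb E_{\nu\sim\lambda}\,\nu(\Delta(t,c))\ge2\kappa$ has $\nu(\Delta(t,c))\ge\kappa$ for some selected $\nu$.*

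**Proof** Complete each measure to a probability measure using a dummy point outside all sets $\Delta(t,c)$. Put $\mu=\mathbb E_\lambda\nu$. Draw $\nu_1,\dots,\nu_n$ independently from $\lambda$, and then $x_i\sim\nu_i$. The points $x_i$ are i.i.d. with law $\mu$. Jensen's inequality and Fact A.2 give
$$\mathbb E\sup_t\Big|\frac1n\sum_i\nu_i(\Delta(t,c))-\mu(\Delta(t,c))\Big|=O(\sqrt{D/n}).$$
For a suitable $n=O(D/\kappa^2)$, some realization makes the supremum at most $\kappa$. Select those measures. ∎

## Appendix B. Examples

We verify the table in the introduction, on $\mathcal X=\mathbb N$.

**Example 1** Let $\mathcal T$ consist of the thresholds $\mathbb 1[x\ge a]$ and $\mathcal P$ of the singletons $\mathbb 1[x=a]$. Each pair formed from these classes has $\mathrm{vcdiam}\le1$. It also has $\mathfrak e=\infty$, as witnessed by $x_i=i$ and $y_i=0$. This sequence is a one-sided star when the source is $\mathcal P$, and a two-sided star when both classes are $\mathcal P$.

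Three thresholds cannot be pairwise at Hamming distance two. Hence $\mathfrak s_1\le2$ when the source is $\mathcal T$, and $\mathfrak s_2\le2$ when either class is $\mathcal T$. The classes $\mathcal T$ and $\mathcal P$ share at most two labelings of a finite set: zero, and the indicator of its largest point. By contrast, $(\mathcal T,\mathcal T)$ has infinite overlap.

Theorem 5 gives the doubly logarithmic rate for $(\mathcal T,\mathcal P)$ and the linear rate for $(\mathcal P,\mathcal P)$. It gives the logarithmic rate for $(\mathcal P,\mathcal T)$ and $(\mathcal T,\mathcal T)$. These last two pairs show that neither $\mathfrak s_1$ nor $\mathfrak o$ can be dropped from the theorem.

**Example 2** A singleton and the complement of a singleton agree on at most two points. Since $s_m$ and $b_m$ agree throughout an eluder sequence, this pair has $\mathfrak e\le2$. It also has $\mathrm{vcdiam}\le1$, so its rate is constant.

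**Example 3** All functions against the two constant functions have $\mathrm{vc}=1$ and $\mathrm{vcdiam}=\infty$, so the rate is quadratic.

## Appendix C. Full Proofs

Throughout, Lemma 12 lets us apply Appendix A with $D=k\mathfrak s_2+1$.

**Proof of Lemma 13** Write $\bar h=\Delta(h,c)$, and set
$$\mathcal C=\{b\in\mathcal B_X:d(b,c)\le r\},\qquad \theta=\eta/40,\qquad m=\mathfrak s_2+2,\qquad \kappa=\theta/(4m^2).$$
Say that $t\in\mathcal S_X$ is *unresolved* by $W\subseteq X$ if $w((\bar t\cap\bar b)\setminus W)>\theta r$ for some $b\in\mathcal C$.

*Claim.* For every $W$, there are $O_\eta(1)$ members of $\mathcal C$ such that each unresolved $t$ satisfies $w((\bar t\cap\bar b)\setminus W)\ge\kappa r$ for one of them.

To prove this, index by $i$ all pairs $(t_i,b_i)\in\mathcal S_X\times\mathcal C$ for which $E_i=(\bar t_i\cap\bar b_i)\setminus W$ has weight greater than $\theta r$. We may assume that there is at least one. Define
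$$\mu_i(A)=w\big((A\cap\bar b_i)\setminus W\big)/r,$$
a measure of total mass at most one. For $x\sim\nu_{E_i}$,
$$\Pr[x\in\bar t_j]\le\mu_i(\bar t_j)/\theta,\qquad \Pr[x\in\bar b_j]\le\mu_j(\bar t_i)/\theta.$$

Given any distribution $\pi$ on indices, draw $m$ indices independently, and for each drawn index $i$ draw a point from $\nu_{E_i}$. Some point must lie in $\bar t_j\cup\bar b_j$ for the index $j$ of another draw. Otherwise the points, labeled by $c$, would form a two-sided star of length $m$. A union bound gives
$$\mathbb E_{i,j\sim\pi}\,\mu_j(\bar t_i)\ge\frac\theta{2m^2}=2\kappa.$$
By Fact A.3, there is a distribution $\lambda$ with $\mathbb E_{j\sim\lambda}\mu_j(\bar t_i)\ge2\kappa$ for every $i$. Lemma 19 proves the claim.

Start with $W=\varnothing$. Apply the claim $\lceil3/\kappa\rceil$ times, each time adding the selected sets $\bar b$ to $W$. The final set has weight $O_\eta(r)$. A source unresolved at the end was unresolved at every step, and so satisfies $w(\bar t\cap W)\ge3r$.

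By Fact A.1, we can query $O_\eta(1)$ points so that every consistent source differs from $s$ on weight at most $\theta r$ within $W$. Let $g$ equal a consistent source on $W$ and equal $c$ elsewhere.

If $d(g,c)\ge2r$, then (2) gives $d(g,s)\le d(c,s)-r\le d(b^*,s)$, and we declare $g$ winning.

Otherwise $w(\bar s\cap W)<3r$, so $s$ is not unresolved by $W$. Adding the errors inside and outside $W$ gives $w(\Delta(g,s)\cap\bar b)\le2\theta r$ for every $b\in\mathcal C$. Lemma 10 applies with $\gamma=4\theta r=\eta r/10$. ∎

**Proof of Lemma 15** Put $m=\mathfrak s_1+2$ and $\kappa=1/(8m^2)$. Consider the sources $t$ with $d(b_t,c)>\rho$. If there are none, take $\mathcal F=\varnothing$. For each such source, write
$$\bar t=\Delta(t,c),\qquad F_t=\Delta(b_t,c),\qquad E_t=\bar t\cap F_t.$$
By (1), $w(E_t)\ge w(F_t)/2$. Thus, for two such sources $t,u$ and $x\sim\nu_{E_t}$,
$$\Pr[x\in\bar u]\le2\nu_{F_t}(\bar u).$$
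If $w(F_u)\le w(F_t)$, we also have
$$\Pr[x\in F_u]\le\frac{2w(\bar t\cap F_u)}{w(F_t)}\le2\nu_{F_u}(\bar t).$$

Given any distribution $\pi$ on these sources, draw $t_1,\dots,t_m$ independently, and draw $x_i\sim\nu_{E_{t_i}}$. Suppose that neither of the following events occurs for any $i\ne j$:

- $x_i\in\bar t_j$;
- $w(F_{t_j})\le w(F_{t_i})$ and $x_i\in F_{t_j}$.

Ordering the draws by decreasing $w(F_{t_i})$ would then give a one-sided star of length $m$, with labels $c(x_i)$. This is impossible, so a union bound gives
$$\mathbb E_{t,u\sim\pi}\,\nu_{F_u}(\bar t)\ge\frac1{4m^2}=2\kappa.$$
Fact A.3 and Lemma 19 select the required $O(1)$ sets $F_u$. Each has weight greater than $\rho$. ∎

**Proof of Lemma 16** Put $m=\mathfrak o+3$ and $\kappa=1/(8m^3)$. For $b,b'\in\mathcal B_X$, let $\mu_{b,b'}=\nu_{\Delta(b,b')}$ if $d(b,b')>\rho$, and let it be the zero measure otherwise. Consider the game with rows $(t,c)\in\mathcal S_X\times\mathcal B_X$, columns $(b,b')\in\mathcal B_X^2$, and payoff
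$$M=\mathbb 1[d(c,b)\le\rho]+\mu_{c,b}(\Delta(t,c))+\mu_{b,b'}(\Delta(t,c)).$$

Given a distribution $\pi$ on rows, draw $(t_1,c_1),\dots,(t_m,c_m)$ independently. For each unordered pair $\{j,l\}$ with $d(c_j,c_l)>\rho$, draw a point $x_{jl}\sim\mu_{c_j,c_l}$. At least one of the following must happen:

- $d(c_i,c_j)\le\rho$ for some $i\ne j$;
- $t_i(x_{ij})\ne c_i(x_{ij})$ for some drawn point $x_{ij}$;
- $t_i(x_{jl})\ne c_i(x_{jl})$ for some drawn point $x_{jl}$ and some $i\notin\{j,l\}$.

Otherwise the $c_i$ would restrict to $m$ distinct labelings of the drawn points, each also realized by the source. This would contradict $m>\mathfrak o$.

There are at most $m^3$ events of each type. Their probabilities are the expectations of the three terms of $M$ when the row has law $\pi$ and $b,b'$ are drawn independently from its second marginal. By a union bound, this column strategy has expected payoff at least $m^{-3}$. Fact A.3 now gives a distribution $\lambda$ on columns with $\mathbb E_\lambda M\ge m^{-3}$ against every row.

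Call $c$ *popular* if $\Pr_{(b,b')\sim\lambda}[d(c,b)\le\rho]\ge1/(2m^3)$. Let $\mathcal L_\rho$ be a maximal set of popular hypotheses at pairwise distance greater than $2\rho$. Their balls of radius $\rho$ are disjoint, so $|\mathcal L_\rho|\le2m^3$.

If $c$ is farther than $2\rho$ from every member of the list, maximality shows that $c$ is not popular. For every $t\in\mathcal S_X$, it follows that
$$\mathbb E_{(b,b')\sim\lambda}\Big[\tfrac12\mu_{c,b}(\Delta(t,c))+\tfrac12\mu_{b,b'}(\Delta(t,c))\Big]\ge\frac1{4m^3}=2\kappa.$$
With $c$ fixed, apply Lemma 19 to this mixture and discard any selected zero measures. Each remaining measure is $\nu_F$ for a set $F$ of weight greater than $\rho$. These sets form the required family. ∎
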